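# Hyperbolicity of the Jacobian for predicting the performance of very deep networks with a zero-initialized readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chhaibi, Daouda and Kahn observed that the upper quantiles of the Jacobian spectrum, computed before training, correlate with accuracy after training. We prove a law of this kind for gradient flow on the square loss, at fixed widths and large depth. The hidden weights are Gaussian, the readout starts at zero, and there is no bias after the first layer. The network is either linear, or ReLU with neurons initialized in opposite pairs.

Suppose that the Jacobian has $k$ positive Lyapunov exponents and no zero exponent. Then the outputs stay exponentially close to a $k$-dimensional subspace. This lasts for a time exponential in the depth for linear networks, and on every bounded time interval for ReLU networks. If moreover the first-layer weights are small and the inputs have rank at least $k$, the loss reaches exactly that of the best linear predictor of rank $k$ and stays there for an exponential time. This holds for linear networks with any labels, and for ReLU networks with centered inputs, a first-layer bias and balanced classes. When the widths then grow, $k$ is read from the spectrum given by free probability. In a low-rank regression model without early stopping, a hyperbolic initialization improves on the test error of dynamical isometry by a factor of order dimension/rank.

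## 1 Introduction

The spectrum of a network's Jacobian at initialization can be computed before any training, using Free Probability Theory (FPT) [1, 2]. Chhaibi, Daouda and Kahn [1] did this for varying widths. They found that the upper quantiles of the spectrum predict test accuracy, while the lower ones hardly do. They proposed that a good Jacobian is *hyperbolic*, with both expanding and contracting directions. This departs from the principle of dynamical isometry [2, 3], which asks for all singular values to be near one.

Their evidence is empirical. We prove, for very deep networks, that the number of expanding directions determines what training achieves.

**Framework.** The network is
$$x_\ell=\phi(W_\ell x_{\ell-1})\in\mathbb R^{N_\ell}\quad(1\le \ell\le L),\qquad f(x_0)=Vx_L\in\mathbb R^{N_{\rm out}},$$
where $\phi$ is the identity or ReLU. A first-layer bias is encoded by a constant input coordinate. The $n$ inputs, labels and outputs are the columns of matrices $X$, $Y$ and $F$. We write $\|\cdot\|$ for the Frobenius norm and $s_i(\cdot)$ for singular values. The loss is $\mathcal L=\frac12\|E\|^2$, where $E=F-Y$.

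All parameters $\theta=(W_1,\dots,W_L,V)$ follow the gradient flow $\dot\theta\in-\partial\mathcal L(\theta)$, where $\partial$ is the Clarke subdifferential. Put $g=\|\dot\theta\|$. Then $\dot{\mathcal L}=-g^2$ almost everywhere, so
$$\operatorname{len}(t):=\int_0^t g\le\sqrt{t\,\mathcal L(0)}.\tag{1.1}$$

**Intuition.** The last hidden layer carries features of sizes $e^{\gamma_iL}$, where the $\gamma_i$ are the Lyapunov exponents of the Jacobian. The readout fits the $k$ large features at once and cannot see the others. The early layers then choose which $k$ functions of the input are sent through the expanding directions.

The difficulty is to show that training creates no further direction. Small, well-chosen perturbations can mix Lyapunov exponents [4]. Only upper bounds on the sums $\gamma_1+\dots+\gamma_j$ are robust, and these sums may stay positive well beyond $j=k$. We therefore use two properties of the dynamics. The gradient in a deep layer is controlled by the two ends of the network. The readout obeys an approximate conservation law whose coefficients are the exponents themselves.

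**Randomness.** The widths $(N_\ell)_{\ell\ge1}$ and gains $(\sigma_\ell)_{\ell\ge2}$ have period $p$, and $N_1$ is the smallest hidden width. Layers of index $\equiv1 \pmod p$ are called *bottlenecks*, and $L$ is one of them. Let $c_\phi=1$ in the linear case and $c_\phi=\frac12$ for ReLU, where the hidden widths are even. Put $d_\ell=c_\phi N_\ell$ and $d=d_1$.

For $\ell\ge2$, let $G_\ell$ be independent $d_\ell\times N_{\ell-1}$ matrices with i.i.d. $\mathcal N(0,\sigma_\ell^2/N_\ell)$ entries. We initialize
$$V=0,\qquad W_\ell=G_\ell\ \ \text{(linear)},\qquad W_\ell=\begin{pmatrix}G_\ell\\-G_\ell\end{pmatrix}\ \ \text{(ReLU)}.$$
The pairing, as in [5], keeps a deep ReLU network from dying. It is not enforced during training. Almost sure statements refer to one infinite sequence $(G_\ell)$, truncated at depth $L$.

### 1.1 Contributions

- **A rank barrier.** For any data and any first layer, training learns at most $k$ output directions (Theorem 3.1). For linear networks this lasts for an exponential time. For ReLU networks it lasts for an exponential time provided the trajectory has bounded length.

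  Exponentially slow training of narrow linear networks was shown in [6, 7], and fast training of wide ones in [8]. The top Lyapunov exponent is used to design initializations in [9]. Haas et al. [10] relate the whole Lyapunov spectrum to low-rank bias, with fixed gates and under assumptions on the spectrum during training. Here the stability of the deep gates and of the exponents is proved along the flow.

- **The exact performance.** With small first-layer weights, in the two settings of Theorem 3.2, the flow computes the optimal predictor of rank $k$.

  The usual low-rank mechanisms rely on balanced or vanishing initializations [3, 11, 12], or on weight decay [13]. Here all hidden layers after the first are independent and of ordinary size, and the rank is fixed before the data are seen.

- **The two observations of [1].** In these settings, an upper quantile of the FPT spectrum decides whether linearly independent inputs are fitted (Corollary 4.1). In a low-rank regression model, hyperbolicity generalizes better than isometry (Corollary 4.2).

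### 1.2 Structure of the paper

Section 2 defines $k$ and computes it by FPT. Section 3 states the theorems on training, and Section 4 turns them into predictions of performance. The proofs are in the appendices.

## 2 Lyapunov exponents and Free Probability

### 2.1 Definitions and notations

Along a forward pass, the ReLU network acts as a product of Gaussian matrices. To see this, let $z_\ell=G_\ell x_{\ell-1}$. Define an isometry $\iota_\ell:\mathbb R^{d_\ell}\to\mathbb R^{N_\ell}$ by sending $e_i$ to $e_i$ if $(z_\ell)_i>0$, and to $-e_{d_\ell+i}$ otherwise. In the linear case let $\iota_\ell=I$. Then
$$x_\ell=\iota_\ell z_\ell,\qquad z_\ell=A_\ell z_{\ell-1},\qquad A_\ell:=\iota_\ell^TW_\ell\,\iota_{\ell-1}=G_\ell\,\iota_{\ell-1}.\tag{2.1}$$
The matrix $\iota_{\ell-1}$ depends only on earlier layers. Hence the $A_\ell$ are independent Gaussian matrices.

By rotation invariance, $A_\ell$ multiplies the volume of an $i$-frame by an independent factor with law $(\sigma_\ell^2/N_\ell)^{i/2}\chi_{d_\ell}\cdots\chi_{d_\ell-i+1}$. As in Newman [14], the Lyapunov exponents are therefore
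$$\gamma_i=\frac1{2p}\sum_{\ell=2}^{p+1}\left[\log\frac{2\sigma_\ell^2}{N_\ell}+\psi\Big(\frac{d_\ell-i+1}2\Big)\right],\qquad 1\le i\le d,\tag{2.2}$$
where $\psi$ is the digamma function. They strictly decrease in $i$. We put $\gamma_{d+1}=-\infty$.

**Definition 2.1.** The *expanding dimension* is $k=\#\{i:\gamma_i>0\}$. Throughout the results on training we assume that no $\gamma_i$ vanishes.

This assumption excludes only $d$ values of the overall gain. If $N_0\ge d$ and the first layer is drawn like the others, then for large $L$ the Jacobian $J=\partial x_L/\partial x_0$ at a fixed nonzero input has exactly $k$ singular values above one.

### 2.2 Counting the expanding directions

Let the widths grow with $N_0/N_\ell\to\Lambda_\ell\in(0,\infty)$ and $N_0\ge d$. At depth $L$, with any fixed first-layer gain $\sigma_1$, the limiting spectral measure $\nu_J$ of $J^TJ$ satisfies the master equation of [1]:
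$$M^{\langle-1\rangle}(m)=\frac{m+1}m\prod_{\ell=1}^L\sigma_\ell^2(c_\phi+\Lambda_\ell m),\qquad M(z)=\int\frac{x}{z-x}\,\nu_J(dx).\tag{2.3}$$
The function
$$\Sigma(u)=\prod_{\ell=2}^{p+1}\sigma_\ell^2(c_\phi-\Lambda_\ell u)$$
decreases to zero on $[0,u_*]$, where $u_*=c_\phi/\Lambda_1\le1$. Let $\kappa$ solve $\Sigma(\kappa)=1$ on this interval, with $\kappa=0$ if $\Sigma(0)\le1$.

**Proposition 2.2.** *As the widths grow, $k/N_0\to\kappa$. As $L\to\infty$, $\nu_J((1,\infty))\to\kappa$.*

*Proof.* See Appendix E. This is essentially the free multiplicative law of large numbers [15, 16]. ∎

## 3 Theoretical resolution of the training dynamics

**Theorem 3.1 (Rank barrier).** *Almost surely, the following holds for all data, every initial $W_1$ and every $R>0$. There is $c>0$ such that, for all large $L$, along every trajectory and at every time with*
$$t\le e^{cL}\qquad\text{and}\qquad\operatorname{len}(t)\le R,$$
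*there is a subspace $\mathcal F_t\subset\mathbb R^{N_{\rm out}}$ of dimension at most $k$ with*
$$\operatorname{dist}(f_t(x),\mathcal F_t)\le e^{-cL}\|x\|\qquad\text{for all }x\in\mathbb R^{N_0}.$$
*For linear networks, the condition on the length can be dropped.*

*Proof.* See Appendix C. ∎

By (1.1), the theorem covers every bounded time interval. It concerns all inputs, so it constrains the test loss as well as the training loss.

We show that the barrier is attained in two settings, each with a scale $\varsigma>0$ for the first layer. In both, $w$ and $b$ have i.i.d. standard Gaussian entries.

- **(L)** The network is linear, the data are arbitrary, and $W_1=\varsigma w$.
- **(R)** The network is ReLU. The labels are one-hot, with classes of equal size. The inputs are $X=\binom{X^\circ}{\mathbf 1^T}$ with $X^\circ\mathbf 1=0$. The first layer is paired, with $G_1=[\varsigma w,\ b]$, so that $b$ is a bias.

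Define the loss of reduced-rank regression by
$$\mathcal L_r=\min_{\operatorname{rank}T\le r}\tfrac12\|TX-Y\|^2 .$$

**Theorem 3.2 (Exact performance).** *Assume (L) or (R), and $k\le\operatorname{rank}X$. Almost surely there is $\varsigma_0>0$ with the following property. For all $0<\varsigma<\varsigma_0$ and $0<a<|\gamma_{k+1}|$, there are $c,C>0$ such that, for all large $L$,*
$$|\mathcal L(t)-\mathcal L_k|\le Ce^{-ct}+e^{-cL}\qquad\text{for all }0\le t\le e^{aL}.$$
*On this interval, $s_{k+1}(F)\le e^{-cL}$.*

*Proof.* See Appendix D. ∎

The optimum of rank $k$ is thus approached at a rate independent of the depth. It is kept for at least the inverse of the largest contracting singular value of $J$, up to a factor $e^{o(L)}$.

The threshold $\varsigma_0$ does not depend on $L$, and the flow sees the inputs only through their Gram matrix. For a fixed Gram matrix, the usual choice $\varsigma^2\propto1/N_0$ is therefore small enough with probability tending to one as $N_0\to\infty$. In (R), the proof shows that the training inputs stay in one linear region of the network.

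## 4 On the predicted performance

In this section, *limiting* means the following. We train for a time $t_L\to\infty$ with $\log t_L=o(L)$, let $L\to\infty$, and then let $\varsigma\to0$.

**Corollary 4.1 (Upper quantiles).** *In setting (R), suppose that $\operatorname{rank}X=n\ge k$. The limiting relative loss is almost surely*
$$\frac{\mathcal L}{\mathcal L(0)}=\Big(1-\frac k{N_{\rm out}}\Big)_+ .$$
*For any first layer and any bounded training time, the same quantity is an asymptotic lower bound on every fixed balanced training or test set.*

*Proof.* A balanced one-hot matrix has $N_{\rm out}$ equal singular values. Apply Theorems 3.2 and 3.1 together with the Eckart–Young theorem. ∎

Now let the widths grow, with $N_{\rm out}/N_0\to u>0$. By Proposition 2.2, the limiting relative loss tends to
$$\Big(1-\frac1u\lim_{L\to\infty}\nu_J\big((1,\infty)\big)\Big)_+ .$$
Apart from the boundary case $u=\kappa$, the data are fitted exactly when the quantile of order $1-u$ of $\nu_J$ exceeds one at large depth. Lower quantiles play no role.

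**Corollary 4.2 (Hyperbolicity against isometry).** *Consider linear networks with all dimensions equal to $N$. Let $XX^T=nI$, and let $Y$ be $T_*X$ plus i.i.d. $\mathcal N(0,v)$ noise, where $T_*$ has rank $r\ge1$. The expected excess test error $\mathbb E\|T-T_*\|^2$ of the limiting predictor $T$ is as follows.*

| Initialization of the hidden layers | Excess test error |
|---|---|
| Setting (L), $k=0$ | $\Vert T_*\Vert^2$ |
| Setting (L), $k=r$ | at most $40\,v\,rN/n$ |
| Setting (L), $k=N$ | $vN^2/n$ |
| Orthogonal, with $W_1$ scaled by $\varsigma$ | $vN^2/n$ |

*Proof.* See Appendix E. ∎

By (2.2), each value of $k$ corresponds to an explicit interval of gains. By Jensen's inequality, the edge of chaos $\sigma=1$ has $k=0$.

## 5 Conclusion

In the regime studied here, the expanding directions of the initial Jacobian act as a bottleneck of width $k$. In settings (L) and (R), gradient flow finds the best linear predictor that fits through it. This gives a mechanism for both observations of [1].

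The depth tends to infinity before the width, so the four-layer experiments of [1] are outside our results. The flow is exponentially stiff, and we make no claim about discrete steps. Corollary 4.2 does not compare with early stopping. We have not proved Theorem 3.2 for a first layer of arbitrary scale, nor treated a random readout.

## A Appendix: Stability of the deep layers

Constants may depend on the sample and on the data, but never on $L$ or $t$. All $o(\cdot)$ terms are uniform over the weights under consideration.

### A.1 Quoted results

**(F1) Chain rule** [17]. Let $\Phi$ be semialgebraic and locally Lipschitz, and let $\theta(t)$ be absolutely continuous. For almost every $t$, one has $(\Phi\circ\theta)'=\langle\xi,\dot\theta\rangle$ for all $\xi\in\partial\Phi(\theta)$.

We also use a standard rule of Clarke calculus. If $\Phi$ is a smooth function of $(v,h(\omega))$ with $h$ locally Lipschitz, then $\partial\Phi=\{\nabla_v\Phi\}\times\partial_\omega\Phi$.

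**(F2) Oseledets–Pesin reduction** [18]. Let $(P_j)_{j\in\mathbb Z}$ be i.i.d. invertible matrices with $\log\|P_j^{\pm1}\|$ integrable and simple exponents $\lambda_1>\dots>\lambda_d$. For each $\beta>0$ there are measurable bases $Q_j$ of Oseledets vectors with $\|Q_j^{\pm1}\|\le e^{o(|j|)}$ almost surely. The matrices $\Delta_j=Q_j^{-1}P_jQ_{j-1}$ are diagonal, and their entries satisfy $\big|\log|\Delta_j^i|-\lambda_i\big|\le\beta$.

**(F3) Power functions** [19]. The real field with all real power functions is o-minimal and polynomially bounded. In particular, it has definable choice. Each definable function of one variable is eventually $C^1$, monotone, and bounded by a power.

**(F4) Gradient flows.** A relatively compact gradient trajectory of a real-analytic function converges to a critical point (Łojasiewicz). For a complete gradient flow, the points that converge to a critical point with a negative Hessian eigenvalue form a null set ([20], applied to the time-one map).

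### A.2 Perturbing the product

Fix a bottleneck $m$ and a vector $z_m\in\mathbb R^d$ with nonzero coordinates, independent of the later layers. Continue (2.1) from $x_m=\iota_mz_m$. This defines reference vectors $z_\ell$ and isometries $\iota_\ell$, which stay fixed from now on.

Write $L=m+pq$ and group the layers after $m$ into $q$ blocks of $p$ layers. Let $P_j$ be the product of the $A_\ell$ in block $j$. The $P_j$ are i.i.d. $d\times d$ matrices with exponents $p\gamma_i$. They satisfy the integrability condition of (F2), because $|\det P_j|$ is a constant times a product of $\chi$ variables. Let $\beta=\frac p{10}\min_{i<d}(\gamma_i-\gamma_{i+1})$, or $\beta=1$ if $d=1$.

Call the weights $(W'_\ell)_{m<\ell\le L}$ *$(\delta,\varepsilon)$-close* if
$$\|W'_\ell-W_\ell\|<\tau_j:=\delta e^{-\beta j}+e^{-\varepsilon L}\qquad\text{for every $\ell$ in block $j$}.$$
Let $P'_j$ be the corresponding product of the matrices $\iota_\ell^TW'_\ell\iota_{\ell-1}$.

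**Lemma A.1.** *Almost surely there are $\delta_0>0$, an Oseledets basis $Q_0$, and a nondecreasing sequence $1\le K_j=e^{o(j)}$ with the following properties. Let $0<\delta\le\delta_0$ and $\varepsilon>0$, let $L$ be large, and let the weights be $(\delta,\varepsilon)$-close.*

1. *There are bases $Q'_0,\dots,Q'_q$ for which $D_j=Q_j'^{-1}P'_jQ'_{j-1}$ is diagonal, with*
$$|D_j^{i+1}|\le e^{-2\beta}|D_j^i|,\qquad\prod_{j=1}^q|D^i_j|=e^{\gamma_iL+o(L)}.$$
*The norms of $Q_j'^{\pm1}$, of $P_j'^{-1}$, and of the differential of $P'_j$ in the weights are at most $K_j$.*
2. *The matrix $Q_0^{-1}Q'_0$ is upper triangular and equals $I+O(\delta)$.*
3. *In the ReLU case, let $\|z-z_m\|\le\delta_0$. Starting from $\iota_mz$, all later pre-activations are nonzero and have the reference signs.*

*Proof.* Extend $(P_j)$ by an independent past and apply (F2). Choose a nondecreasing $K_j=e^{o(j)}$ that bounds:

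- $\|Q_j^{\pm1}\|$, $\|P_j^{-1}\|$, and the norms of the weights in block $j$;
- the ratios $\|z_{\ell-1}\|/|(z_\ell)_i|$ for $\ell$ in block $j$.

This is possible by Borel–Cantelli, since the last ratios are reciprocals of absolute values of Gaussians. We shall replace $K_j$ by $CK_j^A$ a finite number of times. For every fixed $A$,
$$\sum_{j\le q}K_j^A\tau_j=O(\delta)+o(1).\tag{A.1}$$
Put $\Delta'_j=Q_j^{-1}P'_jQ_{j-1}$ for $1\le j\le q$, and $\Delta'_j=\Delta_j$ for all other $j\in\mathbb Z$. We may assume $\|\Delta'_j-\Delta_j\|\le K_j\tau_j$.

*Parts 1 and 2.* We use the classical argument for the roughness of exponential dichotomies. We solve
$$\Delta'_j(I+\Xi_{j-1})=(I+\Xi_j)D_j\qquad(j\in\mathbb Z)$$
for bounded sequences, with $\Xi_j$ off-diagonal and $D_j$ diagonal. At $\Delta'=\Delta$, the linearization in $\Xi$ is $\Delta_j\Xi_{j-1}-\Xi_j\Delta_j$. It is inverted entry by entry by a geometric series, summed over the past below the diagonal and over the future above it. The implicit function theorem gives a solution with $\sup_j\|\Xi_j\|=O(\delta)$. Set $Q'_j=Q_j(I+\Xi_j)$.

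Taking diagonal parts gives $\|D_j-\Delta_j\|\le C\|\Delta'_j-\Delta_j\|$. Together with (A.1), this proves part 1. For $j\le0$ we have $\Xi_j=\Delta_j\Xi_{j-1}\Delta_j^{-1}$. This recursion contracts the entries below the diagonal. They are bounded as $j\to-\infty$, so they vanish. This proves part 2.

*Part 3.* Write $Q_j^{-1}z_{m+pj}=a_j(1,\zeta_j)$. Almost surely $a_0\neq0$, because a fixed vector grows at rate $\gamma_1$. The $\zeta_j$ are bounded. Define $a'_j$ and $\zeta'_j$ in the same way from $P'_j\cdots P'_1z$.

As long as $\|\zeta'_{j-1}-\zeta_{j-1}\|\le1$, the sign of $a'_j$ is that of $a_j$, and
$$\|\zeta'_j-\zeta_j\|\le e^{-2\beta}\|\zeta'_{j-1}-\zeta_{j-1}\|+CK_j\tau_j .$$
By induction, $\|\zeta'_j-\zeta_j\|\le CK_j(\delta_0e^{-\beta j}+e^{-\varepsilon L})$.

Now go through block $j+1$ one layer at a time. Up to a common positive factor, every pre-activation has relative error at most $CK_{j+1}^A(\delta_0e^{-\beta j}+e^{-\varepsilon L})$, where $A$ depends only on $p$. This is below one when $\delta_0$ is small and $L$ is large. ∎

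## B Appendix: Estimates along the flow

From now on $A_\ell$ and $P_j$ refer to the current weights. The *travel* of a layer is $\int_0^t\|\dot W_\ell\|$. Given $\delta\le\delta_0$, $\varepsilon$ and $R$, call $[0,t]$ *regular at $m$* if the following conditions hold.

- We have $\operatorname{len}(t)\le R$, and each layer of block $j$ has travel less than $\tau_j$.
- In the ReLU case, the *gate condition* holds at each time, for all weights near the current ones. That is, every training input has $x_m=\iota_mA_mx_{m-1}$, where $A_mx_{m-1}$ is a nonnegative multiple of a vector within $\delta_0$ of $z_m$.

Here, for the layer $m$ only, $A_m$ means $\iota_m^TW_m$.

On a regular interval, the columns of $V$ attached to inactive neurons stay zero, and we identify $V$ with $V\iota_L$. By Lemma A.1, near the current parameters,
$$F=VBH,\qquad B=P_q\cdots P_1,\qquad H=A_mX_{m-1},$$
where $X_{m-1}$ is the matrix of activations in layer $m-1$. By (F1), the velocities of $V$, of $A_m$ and of the later layers are given by ordinary partial gradients.

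### B.1 The two ends control the middle

Let $K_*=\sup_jK_j^6e^{-\beta j}$.

**Lemma B.1.** *On a regular interval, each layer of block $j$ has travel at most*
$$K_*e^{-\beta j}\int_0^t\|A_m\|\,\|\dot A_m\|+e^{o(L)}\sup_{[0,t]}\|V\|.$$

*Proof.* Let $M_j=(P_j\cdots P_1)HE^TV(P_q\cdots P_{j+1})$. Then
$$M_j=P_jM_{j-1}P_j^{-1},\qquad(\nabla_{P_j}\mathcal L)^T=P_j^{-1}M_j,\qquad M_0=-A_m\dot A_m^T,\qquad M_q=-\dot V^TV.$$
In the bases $Q'_j$, step $j$ multiplies the entry $(a,b)$ by $D_j^a/D_j^b$. Entries with $a>b$ shrink by a factor $e^{-2\beta}$ or better. The others do not decrease in modulus, so they are bounded by their values at $j=q$.

The speed of block $j$ is therefore at most $K_j^6e^{-2\beta j}\|M_0\|+K_q^6\|M_q\|$. Integrate, using $\int\|\dot V\|\le R$. ∎

**Lemma B.2.** *On a regular interval, $B=US\Gamma$, where $U$ is orthogonal and absolutely continuous in time, $S=\operatorname{diag}(s_i)$, and*
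$$s_i=e^{\gamma_iL+o(L)},\qquad\|\Gamma^{\pm1}\|\le e^{o(L)},\qquad\int_0^t\|\dot U\|=o(1).$$

*Proof.* Let $U$ be the orthogonal factor in the QR decomposition of $BQ_0$, and let $D=D_q\cdots D_1$. We have $Q'_q=BQ'_0D^{-1}$, so $\Upsilon=U^TQ'_q$ is upper triangular by Lemma A.1(2). Then
$$B=UD\,(D^{-1}\Upsilon D)\,Q_0'^{-1}.$$
The entries of $D^{-1}\Upsilon^{\pm1}D$ are no larger in modulus than those of $\Upsilon^{\pm1}$. Take $S=|D|$ and absorb the signs into $\Gamma$.

Differentiating the QR decomposition shows that the skew matrix $U^T\dot U$ has the same strictly lower part as
$$U^T\dot BB^{-1}U=\Upsilon\,(Q_q'^{-1}\dot BB^{-1}Q'_q)\,\Upsilon^{-1}.$$
That part depends only on the strictly lower part of the matrix in parentheses. Now
$$\dot BB^{-1}=\sum_j(P_q\cdots P_{j+1})\,\dot P_jP_j^{-1}\,(P_q\cdots P_{j+1})^{-1},$$
and lower entries contract as in Lemma B.1. Hence $\int\|\dot U\|\le e^{o(L)}\sum_je^{-2\beta(q-j)}\tau_j=o(1)$. ∎

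### B.2 An approximate conservation law

The early layers may make $H$ nearly singular. A bounded output therefore does not force $V$ to be small on the expanding directions. The next lemma avoids any nondegeneracy assumption on $H$. Its proof is in the spirit of the Sard theorem at infinity [21].

**Lemma B.3.** *Let $h(\omega)$ be a locally Lipschitz semialgebraic map with values in the $d\times n$ matrices, and put*
$$\Phi(v,s,\omega)=\tfrac12\|v\operatorname{diag}(s)h(\omega)-Y\|^2 .$$
*There is $\alpha>0$ such that the following holds for all large $\Lambda$. Let $\xi\in\partial_\omega\Phi$. Suppose that $\Phi$, the norms of $v,\omega,\nabla_v\Phi,\xi$, and the positive numbers $(s_i\Lambda^{-\gamma_i})^{\pm1}$ are all at most $\Lambda^\alpha$. Then, with $v_i$ the columns of $v$,*
$$\mu:=\sum_i\gamma_i\langle\nabla_{v_i}\Phi,v_i\rangle\qquad\text{satisfies}\qquad|\mu|\le\Lambda^{-\alpha}.$$

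*Proof.* Call $\Lambda\ge1$ *$K$-bad* if some $(v,s,\omega,\xi)$ has all the listed quantities at most $K$ and has $|\mu|>1/K$. The Clarke subdifferential of a semialgebraic function is semialgebraic. So this condition on $(\Lambda,K)$ is definable in the structure of (F3).

Fix $K$, and suppose that the $K$-bad set is unbounded. It then contains a half-line. Choose witnesses definably in $\Lambda$, and put $\varkappa_i=s_i\Lambda^{-\gamma_i}$. Eventually all coordinates of $v,\omega,\varkappa$ are $C^1$ and monotone, and $\mu$ has constant sign. Since $s_i\,\partial_{s_i}\Phi=\langle\nabla_{v_i}\Phi,v_i\rangle$, the chain rule gives
$$\frac{d\Phi}{d\Lambda}=\langle\nabla_v\Phi,v'\rangle+\langle\xi,\omega'\rangle+\sum_i\langle\nabla_{v_i}\Phi,v_i\rangle\frac{\varkappa_i'}{\varkappa_i}+\frac\mu\Lambda .$$
Bounded monotone functions have integrable derivatives, so the first three terms are integrable. The integral of the last term diverges. This contradicts $0\le\Phi\le K$.

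The supremum of the $K$-bad set, taken to be $1$ if the set is empty, is thus a finite definable function of $K$. By (F3) it is eventually less than $K^A$ for some $A>0$. Take $\alpha=1/A$ and $K=\Lambda^\alpha$. ∎

**Proposition B.4.** *There is $\alpha_0>0$, depending only on $m$, the architecture, the gains and the data, with the following property. For large $L$, on every regular interval with $t\le e^{\alpha_0L}$, we have $\|V\|\le e^{-\alpha_0L}$.*

It matters that $\alpha_0$ does not depend on $\varepsilon$, which will be chosen afterwards.

*Proof.* Let $u_i$ be the columns of $U$. Put
$$V^*=\sup_{[0,t]}\|V\|\le R,\qquad\Psi=\sum_i\gamma_i\|Vu_i\|^2 .$$
At each fixed time, apply Lemma B.3 with
$$\Lambda=e^L,\qquad v=VU,\qquad\omega=(W_1,\dots,W_{m-1},\Gamma A_m),\qquad h(\omega)=(\Gamma A_m)X_{m-1}.$$
The function $h$ does not depend on $L$. We have $\nabla_v\Phi=-\dot VU$, and we may take $\xi=-(\dot W_1,\dots,\dot W_{m-1},\Gamma^{-T}\dot A_m)$. Whenever $g\le e^{\alpha L/2}$, the hypotheses of the lemma hold, so
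$$\Big|\sum_i\gamma_i\langle\dot Vu_i,Vu_i\rangle\Big|\le e^{-\alpha L}.$$
The integral of $g$ over the remaining times is at most $e^{-\alpha L/2}\int g^2\le e^{-\alpha L/2}\mathcal L(0)$. Since $\Psi(0)=0$ and $\int\|\dot U\|=o(1)$, throughout $[0,t]$ we have
$$\Psi\le2te^{-\alpha L}+Ce^{-\alpha L/2}+o(1)(V^*)^2 .$$
For $i>k$ we have $\dot Vu_i=-s_iEH^T\Gamma^Te_i$. Hence
$$\|Vu_i\|\le te^{\gamma_{k+1}L+o(L)}+o(1)V^* .$$
The coefficients of $\Psi$ with $i\le k$ are positive, so these two bounds give
$$(V^*)^2\le C\big(te^{-\alpha L}+e^{-\alpha L/2}+t^2e^{2\gamma_{k+1}L+o(L)}\big)+o(1)(V^*)^2 .$$
It suffices to take $\alpha_0=\min(\alpha/5,|\gamma_{k+1}|/3)$. ∎

### B.3 A gradient inequality uniform in the depth

Suppose that the network is linear, or that the interval is regular at $m=1$. Then $F=VBA_1X$. Projecting the rows of $Y$ onto the row space of $X$ changes the loss by a constant and leaves the flow unchanged. We make this replacement here and in Appendices C.2 and D.

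Let $\mathcal C$ be the finite set of the numbers $\frac12\sum_{i\in I}s_i(Y)^2$, over all index sets $I$. Let $s_*$ be the largest singular value of $F$ not exceeding $\|V\|$, or zero if there is none.

**Lemma B.5.** *We have $\operatorname{dist}(\mathcal L,\mathcal C)\le C(g^2+s_*)$, where $C$ depends only on $X$, $Y$ and a bound on $\|A_1\|$.*

*Proof.* The flow satisfies $EF^T=-\dot VV^T$ and $F^TEX^T=-X^TA_1^T\dot A_1$. The rows of $E$ lie in the row space of $X$, so $\|F^TE\|\le Cg$.

Let $P$ project onto the right singular vectors of $F$ with singular value above $\|V\|$. The first identity gives $\|EP\|\le Cg$. Also $\|F(I-P)\|\le Cs_*$. Put $\vartheta(P)=\frac12\|Y(I-P)\|^2$. Since $F$ is bounded,
$$F=YP+O(g+s_*),\qquad\mathcal L=\vartheta(P)+O(g^2+s_*),$$
$$PY^TY(I-P)=-F^TE+O(g+s_*)=O(g+s_*).$$

The norm of the last matrix is, up to a constant, that of $\nabla\vartheta$ on the Grassmannian. The critical points of $\vartheta$ are the invariant subspaces of $Y^TY$, and their values lie in $\mathcal C$ [22]. At such a point, the Hessian eigenvalues are proportional to $\lambda_i-\lambda_j$, where $\lambda_i$ is an eigenvalue of $Y^TY$ inside the subspace and $\lambda_j$ is one outside it. The kernel of the Hessian is thus the tangent space of the critical manifold.

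So $\vartheta$ is a Morse–Bott function on a compact manifold, and $\operatorname{dist}(\vartheta,\mathcal C)\le C\|\nabla\vartheta\|^2$. The claim follows. ∎

## C Appendix: Proof of Theorem 3.1

### C.1 Trajectories of bounded length

For each bottleneck $m>1$, apply Lemma A.1 with $z_m=(1,\dots,1)$. Given $0<\eta<\frac12$, call $m$ *good* if:

- its constants satisfy $\delta_0\ge2\eta\sqrt d$ and $K_*\le1/\eta$;
- every entry of $G_m$ is within $\eta$ of $1$.

The first condition is independent of $G_m$. We can therefore fix $\eta$ such that being good has positive probability. These events are shifts of a single function of an i.i.d. sequence, in which we include the auxiliary pasts. By the ergodic theorem, almost surely infinitely many $m$ are good.

Suppose that a good layer has travel less than $\eta$. In the ReLU case, the entries of the upper half of $W_m$ are then within $2\eta$ of $1$, and those of the lower half are negative. Since $x_{m-1}\ge0$, the gate condition holds for *every* input, whatever the earlier layers do.

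Put $\delta=\eta$. Choose $0<\delta_1<\eta$ such that a good layer with travel below $\delta_1$ has $K_*\int\|A_m\|\|\dot A_m\|\le\delta/2$. Fix a finite set of more than $R^2/\delta_1^2$ good layers. Let $\alpha_0$ be the least of their constants in Proposition B.4, and put $\varepsilon=\alpha_0/2$.

Let $t\le e^{\alpha_0L}$ and $\operatorname{len}(t)\le R$. By Minkowski's inequality, the squared travels of all layers sum to at most $R^2$. So one of the selected layers $m$ has travel below $\delta_1$.

We claim that $[0,t]$ is regular at this $m$. Otherwise there is a first time at which a layer of some block $j$ has travel $\tau_j$. Before that time, Lemma B.1 and Proposition B.4 bound its travel by
$$\tfrac12\delta e^{-\beta j}+e^{-\alpha_0L+o(L)}\le\tau_j/2,$$
which contradicts continuity.

Consequently $\|V\|\le e^{-\alpha_0L}$ on $[0,t]$, and $f_t(x)=VUS\Gamma A_mx_{m-1}$ for every input $x$. Take $\mathcal F_t=\operatorname{span}(Vu_1,\dots,Vu_k)$. The terms with $i>k$ are at most $e^{\gamma_{k+1}L+o(L)}\|x\|$. This proves the first assertion.

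### C.2 Linear networks

Here $\|W_1\|^2-\|V\|^2$ is conserved. While $\|V\|\le1$, the constant $C$ in Lemma B.5 therefore depends only on the data and on $W_1(0)$. Define
$$R_0=\sqrt{2C}\int_0^{\mathcal L(0)}\operatorname{dist}(\lambda,\mathcal C)^{-1/2}\,d\lambda<\infty,$$
and apply C.1 with $R=R_0+1$.

Let $t\le e^{\alpha_0L/2}$ and $\operatorname{len}(t)\le R$. On $[0,t]$ we have $s_*\le\|V\|\le e^{-\alpha_0L}$. We split this interval into two sets.

- Where $\operatorname{dist}(\mathcal L,\mathcal C)\ge2Ce^{-\alpha_0L}$, we have $g^2\ge\operatorname{dist}(\mathcal L,\mathcal C)/(2C)$. Since $g=-\dot{\mathcal L}/g$, these times contribute at most $R_0$ to the length.
- On the remaining times, the loss drops by $O(e^{-\alpha_0L})$ in total. By Cauchy–Schwarz, they contribute $O(\sqrt{te^{-\alpha_0L}})=o(1)$.

So the length cannot reach $R$ before time $e^{\alpha_0L/2}$. ∎

## D Appendix: Proof of Theorem 3.2

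Take $m=1$, with $z_1=b(0)$ in case (R). We write $A_1=[\varsigma w,b]$ at all times. In case (L), omit $b$ and put $X^\circ=X$. By Gaussian rotation invariance, we may discard the input directions orthogonal to the data. So we assume that $X^\circ$ has full row rank.

### D.1 Choice of constants

Put $\delta=\delta_0$ and $k_0=\min(k,\operatorname{rank}Y)$. Choose $\delta_2>0$ such that $\varsigma\le\delta_2$ and $\operatorname{len}(t)\le\delta_2$ imply the gate condition and
$$K_*\int_0^t\|A_1\|\,\|\dot A_1\|\le\delta/2 .$$
If $k_0\ge1$, we also require $\delta_2<s_{k_0}(Y)/2$.

Fix $a<a'<|\gamma_{k+1}|$ and $0<\varepsilon<\min(\alpha_0,(a'-a)/2)$. Let $t_*\le e^{aL}$ be the supremum of the times up to which the length is below $\delta_2$ and each layer of block $j$ has travel below $\tau_j$. Every interval ending before $t_*$ is regular. By Lemma B.2, on such an interval,
$$s_{k+1}(F)\le\rho:=e^{-a'L}.$$
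Finally, let $e_0>0$ be a small constant, specified in D.3 and independent of $\varsigma$, $a$ and $L$.

### D.2 The first layer selects the best subspace

We prove that there is $u_0$ such that, for small $\varsigma$ and then large $L$,
$$t_0:=u_0\varsigma^2<t_*,\qquad\operatorname{len}(t_0)\le\delta_2/4,\qquad\mathcal L(t_0)\le\mathcal L_k+e_0.\tag{D.1}$$
If $k=0$, take $u_0=0$. From now on assume $k\ge1$.

**The limiting equation.** Let $\Pi_\infty$ be the orthogonal projection whose kernel is spanned by the last $d-k$ columns of $Q_0$. It is independent of $w(0)$.

In case (L), put $\Pi'_\infty=\Pi_\infty$, $k'=k$ and $Y^\circ=Y$.

In case (R), we have $\Pi_\infty b(0)\ne0$, because $b(0)$ grows at rate $\gamma_1$. Let $\Pi'_\infty$ project onto $\operatorname{ran}\Pi_\infty\cap b(0)^\perp$, a space of dimension $k'=k-1$. Write $Y=\bar y\mathbf 1^T+Y^\circ$ with $Y^\circ\mathbf 1=0$. Since the classes are balanced, $\bar y^TY^\circ=0$. So the singular values of $Y$ are those of $Y^\circ$ together with $\sqrt{n/N_{\rm out}}$. The latter is the largest, because it is the operator norm of the original label matrix.

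In both cases, view $y=\Pi'_\infty w$ as a matrix with $k'$ rows. On matrices of full row rank, define
$$\vartheta(y)=\min_Z\tfrac12\|ZyX^\circ-Y^\circ\|^2,\qquad\text{so that}\qquad\min\vartheta=\tfrac12\sum_{i>k'}s_i(Y^\circ)^2=\mathcal L_k .$$
The matrix $y(0)$ is standard Gaussian. It has full row rank because $k\le\operatorname{rank}X$.

The function $\vartheta$ depends only on the row space of $yX^\circ$. Its gradient flow therefore conserves $yy^T$, so the flow is complete and its trajectories are relatively compact. The map from $y$ to that row space is a submersion onto the Grassmannian of the row space of $X^\circ$. By the Hessian computed in Lemma B.5, every critical point other than a global minimum has a negative direction.

By (F4), almost surely the solution $\hat y(u)$ started at $y(0)$ converges to a global minimum. Choose $u_0\ge1$ with $\vartheta(\hat y(u_0-1))\le\mathcal L_k+e_0/2$.

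**Comparison with the network.** Use the time $u=t/\varsigma^2\in[0,u_0]$. Take $L$ large in terms of $\varsigma$, so that exponentially small errors are $O(\varsigma)$.

By (1.1), the length is $O(\varsigma)$. Proposition B.4 and Lemma B.1 then show that $t_0<t_*$ and that the later layers are $(O(\varsigma),\varepsilon)$-close. Also $b=b(0)+O(\varsigma)$.

Let $\Pi$ project onto the top $k$ right singular vectors of $B$. For $i>k$, the vector $BQ'_0e_i$ is exponentially small, while $s_k(B)\ge1$. Hence $\Pi Q'_0e_i$ is exponentially small. Lemma A.1(2) gives $\Pi=\Pi_\infty+O(\varsigma)$. Define $\Pi'$ from $(\Pi,b)$ as above, so that $\Pi'=\Pi'_\infty+O(\varsigma)$.

Stop the flow if $w$ leaves a fixed compact neighborhood of the path $\hat y(u)+(I-\Pi'_\infty)w(0)$, chosen so that $y$ has full row rank on it. Put $Z=\varsigma VB$. Then
$$F=ZwX^\circ+\varsigma^{-1}Zb\,\mathbf 1^T,\qquad\frac{dw}{du}=-Z^T(ZwX^\circ-Y^\circ)X^{\circ T}.\tag{D.2}$$
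The output $F$ is bounded and its two terms are orthogonal. So $Zw=O(1)$ and $Zb=O(\varsigma)$. Moreover, $Z(I-\Pi)$ is exponentially small, and $s_k(\Pi[w,b])$ is bounded below. It follows that
$$Z=O(1),\qquad Z=Z\Pi'_\infty+O(\varsigma).$$

Next, $\dot V=-EH^TB^T$ gives $\|EH^T\Pi\|\le g/s_k(B)$. This is exponentially small in $L^1(du)$. Here $H=\varsigma wX^\circ+b\mathbf 1^T$. Multiply $EH^T\Pi$ on the right by $\Pi'$, and in case (R) also by $\Pi b$. In $L^1(du)$, we obtain
$$(ZyX^\circ-Y^\circ)(yX^\circ)^T=O(\varsigma),\qquad\text{and in case (R)}\qquad E\mathbf 1=O(\varsigma).$$
The first relation is the normal equation for the minimum that defines $\vartheta$. So $Z$ is within $O(\varsigma)$ of the minimizer in $L^1(du)$. By (D.2),
$$\frac{dw}{du}=-\nabla\vartheta(y)+O(\varsigma),\qquad\mathcal L=\vartheta(y)+O(\varsigma)\qquad\text{in }L^1(du).$$
Gronwall's lemma shows that the flow is never stopped, and that $y=\hat y+O(\varsigma)$. Average $\mathcal L$ over $[u_0-1,u_0]$ and use its monotonicity. This proves (D.1).

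### D.3 The plateau

Let $\xi$ be orthogonal to the columns of $Y$. Then $\xi^TV$ solves a homogeneous linear equation and starts at zero, so it stays zero. Hence $\operatorname{rank}F\le\operatorname{rank}Y$, and $s_{k_0+1}(F)\le\rho$.

Put $e=\mathcal L-\mathcal L_k$. Mirsky's inequality states that $\|F-Y\|^2\ge\sum_i(s_i(F)-s_i(Y))^2$. It gives $e\ge-C\rho$. If $k_0\ge1$ and $e_0$ is small, it also gives $s_{k_0}(F)\ge s_{k_0}(Y)/2>\|V\|$ on $[t_0,t_*)$. In all cases, $s_*\le\rho$ on this interval.

Take $e_0$ below half the smallest spacing of $\mathcal C$. Lemma B.5 now gives $\dot e=-g^2\le-e/C+\rho$. Therefore
$$-C\rho\le e(t)\le e_0\exp\big(-(t-t_0)/C\big)+C\rho\qquad(t_0\le t<t_*).\tag{D.3}$$

It remains to show that $t_*=e^{aL}$. Apply Cauchy–Schwarz on unit intervals. The length between times $t_0$ and $\min(L^2,t_*)$ is at most $C\sqrt{e_0}+CL^2\sqrt\rho$. We require $C\sqrt{e_0}\le\delta_2/4$.

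After time $L^2$, the loss can drop by only $O(\rho)$. The remaining length up to $t_*$ is thus $O(\sqrt{e^{aL}\rho})$. Altogether,
$$\operatorname{len}(t_*)\le\delta_2/2+o(1).$$
Use Proposition B.4 up to time $L^2$, and the bound on the remaining length afterwards. This gives
$$\sup_{[0,t_*)}\|V\|\le e^{-\alpha_0L}+Ce^{-(a'-a)L/2}.$$
By Lemma B.1 and the choice of $\varepsilon$, each layer of block $j$ has travel at most $\tau_j/2$.

Neither stopping condition is reached, so $t_*=e^{aL}$. The theorem follows from (D.3), after enlarging $C$ to cover $[0,t_0]$. ∎

## E Appendix: Remaining proofs

### E.1 Proof of Proposition 2.2

Let $i/N_0\to u\in(0,u_*)$. Since $\psi(x)=\log x+o(1)$, formula (2.2) gives $\gamma_i\to\frac1{2p}\log\Sigma(u)$. By monotonicity, $k/N_0\to\kappa$.

By analyticity, (2.3) extends along the whole negative axis. For $0<u<u_*$, it reads
$$\int\frac x{x+z}\,\nu_J(dx)=u\qquad\text{at}\qquad z=\frac{1-u}u\,\sigma_1^2(c_\phi-\Lambda_1u)\,\Sigma(u)^{(L-1)/p}.$$
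Splitting the integral at $x=1$ gives
$$u-1/z\le\nu_J((1,\infty))\le u(1+z).$$
As $L\to\infty$, we have $z\to\infty$ if $u<\kappa$, and $z\to0$ if $u>\kappa$. Let $u\to\kappa$. ∎

### E.2 Proof of Corollary 4.2

The least-squares predictor is $\hat T=YX^T/n=T_*+\Xi$, where $\Xi$ has i.i.d. $\mathcal N(0,v/n)$ entries. Its singular values are almost surely distinct, so its best approximation $\hat T_k$ of rank $k$ is unique. By Theorem 3.2 and compactness, the limiting predictor in setting (L) is $\hat T_k$. This gives the rows $k=0$ and $k=N$.

For $k=r$, the matrix $\hat T_r-T_*$ has rank at most $2r$ and operator norm at most $2\|\Xi\|_{\rm op}$. The operator norm of a standard Gaussian $N\times N$ matrix has mean at most $2\sqrt N$ and variance at most one. Hence
$$\mathbb E\|\hat T_r-T_*\|^2\le8r\cdot5Nv/n .$$

For orthogonal weights we use the conservation laws, as in [23]:
$$W_LW_L^T=I+V^TV,\qquad W_\ell W_\ell^T=W_{\ell+1}^TW_{\ell+1}\ \ (1<\ell<L),\qquad W_1W_1^T=W_2^TW_2-(1-\varsigma^2)I .$$
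They imply $s_N(W_L\cdots W_1)\ge\varsigma$ at all times. The readout alone then gives
$$\dot{\mathcal L}\le-2n\varsigma^2(\mathcal L-\mathcal L_N).$$
So the predictor converges to $\hat T$, uniformly in $L$. ∎
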